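# Guiding Selfish Learners Under Label Noise: Sharp Thresholds for the Social Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ selfish agents who each hold $m$ samples from a common distribution and choose between training alone and joining a data pool. Noarov and Rao showed that if agents accept advice to collaborate with constant probability $\beta$, the social cost comes within a constant factor of the cost of full collaboration. Their costs are noise-free error bounds, fixed before the samples are drawn. We determine how far this guarantee extends when labels are noisy and agents respond to the actual excess errors of their classifiers.

Fix a bound $0<\eta<1/2$ on the noise rate, and let $k$ be the least positive integer with $(\eta/(1-\eta))^k<\beta$. Consider classes of size $2^d$, where $\log n\lesssim d\lesssim n$ and $m\ge k$. Over all proper learners trained on the current pool, the best worst-case social cost during exploration is $\Theta\big(\frac dm(\frac nd)^{1-1/k}\big)$, apart from the privacy term. Full collaboration costs $O(d/m)$. So the constant-factor guarantee holds exactly when $\eta<\beta/(1+\beta)$. The loss then jumps to $(n/d)^{1/2}$, to $(n/d)^{2/3}$, and so on. The lower bound lasts for $e^{\Omega(d)}$ steps, with agents who use empirical risk minimization and worst-case tie-breaking. With no assumption on the noise, the corresponding cost is $\Theta\big(n/\sqrt{m\min\{m,\log(n/d)\}}\big)$.

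## 1. Introduction

Collaborative learning is both a statistical problem and a game. A pooled sample trains a better classifier than a private one, but the pool contains only what its members choose to put in. A central authority therefore needs a way to lead selfish agents into collaboration. The Learn-then-Decide protocol of Balcan et al. (2013) is one such way: each agent who moves either follows the authority's advice or plays a best response.

Noarov and Rao (n.d.) apply this protocol to PAC learners. They price each option by an Occam's Razor bound, which turns data pooling into a fair cost-sharing game. Their Theorem 5 shows that within $O(n^3)$ steps the social cost comes within a constant factor of the cost of full collaboration. They assume that some hypothesis fits the data perfectly, and suggest that the noisy case could be analyzed as a more general congestion game.

In a congestion game, the quality of the pool depends only on its size. This is justified if agents decide without regard to their samples. However, an agent whose private classifier turns out well has little reason to join, while an agent who was misled by its sample has every reason to. The pool then collects misleading samples, even though everybody is honest and draws from the same distribution. Advice counteracts this by bringing in a random set of agents. We ask how much noise it can overcome.

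### 1.1. Results

We keep the two strategies, the shared privacy risk $\Pi$ and the protocol of Noarov and Rao, but charge each agent the actual excess error of its classifier. The authority may choose any learner that maps the current pool to hypotheses in the class.

Our main result, Theorem 6, gives matching upper and lower bounds on the worst-case social cost during exploration. It covers classes of size $2^d$ with $300\ln n\le d\le cn$, and sample sizes $m$ above a constant. Constants depend on $\beta$ and the noise rate. Writing $\eta_j=\beta^{1/j}/(1+\beta^{1/j})$ and omitting the privacy term, we obtain the following picture. Its last row is Theorem 10.

| Noise rate | Full collaboration | Best guarantee under guidance |
|---|---|---|
| $0<\eta<\eta_1$ | $O(d/m)$ | $\Theta(d/m)$ |
| $\eta_1\le\eta<\eta_2$ | $O(d/m)$ | $\Theta(\sqrt{nd}/m)$ |
| $\eta_{k-1}\le\eta<\eta_k$ | $O(d/m)$ | $\Theta(n^{1-1/k}d^{1/k}/m)$ |
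| unrestricted | $O(\sqrt{nd/m})$ | $\Theta\big(n/\sqrt{m\min\{m,\ln(n/d)\}}\big)$ |

For $\beta=1/10$, the first jumps occur at noise rates of about $9\%$, $24\%$ and $32\%$. The upper bounds take effect after $O(n\log n)$ steps. The lower bounds hold at every step up to $e^{d/100}\ge n^3$.

In these lower bounds the private learners are chosen together with the distribution. Theorem 11 shows that the same powers of $n$ arise with two hypotheses and a private learner that is fixed and public. There the agents play the cost-sharing game of Noarov and Rao itself, with their realized excess errors as the costs of the private edges. None of this contradicts their theorem, which concerns the bounds fixed in advance.

We now compare with earlier work. Balcan et al. (2013), Redko and Laclau (2019) and Noarov and Rao work with cost-sharing games, where the bias above does not appear. The bias is a form of adverse selection (Akerlof, 1970). Capitaine et al. (2024) study adverse selection in collaborative learning, but their agents have distributions of different quality and evaluate outcomes by PAC bounds. Our agents differ only in luck.

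Statistically, the closest work is the *realisable contamination* model of Ma et al. (2024), in which each observation is seen with a data-dependent probability that is bounded below; see also Aronow and Lee (2013) and Verchand et al. (2026). Ma et al. obtain a rate of order $1/\sqrt{\log n}$ for a Gaussian mean, and Theorem 10 is a counterpart of that rate for classification from batches. We take two ideas from this literature: selection can cancel a bounded likelihood ratio, and the remaining information lies in the tails. Learning from untrusted batches (Qiao and Valiant, 2018; Jain and Orlitsky, 2020) allows fabricated data, and there the error does not vanish as the number of batches grows. To our knowledge, the sequence of exponents $1-1/k$ is new, as is the proof that best-response play produces a selection bad enough to force these rates.

## 2. Definitions and the Model

**Learning with Noise** Let $\mathcal H$ be a finite class of classifiers with labels $\pm1$, and let $\mathcal D$ be a distribution on labeled examples. The *excess error* of $h$ is $\mathrm{exc}(h)=\mathrm{err}_{\mathcal D}(h)-\min_{g\in\mathcal H}\mathrm{err}_{\mathcal D}(g)$. For $\eta<1/2$, we say that $\mathcal D$ has *noise at most $\eta$* if some $h^*\in\mathcal H$ satisfies $\Pr[y\ne h^*(x)\mid x]\le\eta$ for all $x$. This is Massart's condition, and $\eta=0$ is the case considered by Noarov and Rao. An *ERM* is a learner that always outputs a hypothesis of minimum training error.

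**Definition 1 (Noise Index)** *For $\beta\in(0,1)$ and $\eta\in[0,1/2)$, let $k=k(\beta,\eta)$ be the least positive integer with $(\eta/(1-\eta))^k<\beta$.*

**The Pooling Game** Agents $i\in[n]$ hold independent samples $S_i\sim\mathcal D^m$. Each applies a possibly randomized *private learner* once and obtains $h_i\in\mathcal H$. A state is a set $F\subseteq[n]$ of collaborators, called the pool.

The authority chooses a *pooled learner* $A$, knowing all parameters but not $\mathcal D$. It gives each $i\in F$ a hypothesis $A_i(F)\in\mathcal H$. This hypothesis may depend on $F$, on the samples $(S_j)_{j\in F}$ with their owners' names, and on an independent random seed drawn once. It may not depend on withdrawn data or on past states. For a privacy risk $\Pi\ge0$, the costs are
$$\mathrm{cost}_i(F)=\begin{cases}\mathrm{exc}(A_i(F))+\Pi/|F|,& i\in F,\\ \mathrm{exc}(h_i),& i\notin F.\end{cases}$$
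The social cost is $SC(F)=\sum_i\mathrm{cost}_i(F)$. One may think of users of an application, who experience how well a classifier works but can only opt in or out.

We will use the following standard facts. Write $G_x(j)=\Pr[\mathrm{Bin}(m,x)\le j]$.

**Lemma 2**

1. *(Chernoff, Hoeffding) Let $X$ be binomial with $N$ trials and let $W=X-\mathbb EX$. Then $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$ and $\mathbb Ee^{zW}\le e^{z^2N/8}$ for real $z$. For $w\ge0$, each of $\Pr[W\ge w]$ and $\Pr[W\le-w]$ is at most $e^{-2w^2/N}$.*
2. *(Massart, 1990) The empirical distribution function of $n$ i.i.d. real variables is uniformly within $w$ of the true one, except with probability $2e^{-2nw^2}$.*
3. *(Kaas and Buhrman, 1980) $G_{j/m}(j)\ge1/2$ for integers $0\le j\le m$.*
4. *For $0\le j<m$, the map $x\mapsto G_x(j)$ is the survival function of the log-concave $\mathrm{Beta}(j+1,m-j)$ density. Hence it is log-concave (Bagnoli and Bergstrom, 2005).*

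## 3. Game Dynamics

**Definition 3 (Learn-then-Decide, Balcan et al. (2013))** *At each step of the exploration phase, a uniformly random agent tosses a private coin with heads probability $\beta$. On heads it collaborates. On tails it plays a best response, with ties broken arbitrarily. The movers and coins are independent of each other and of everything else. When exploration ends, each agent commits either to collaborating or to best responding.*

We write $F_t$ for the pool after $t$ steps and $SC_t=SC(F_t)$. All our theorems concern the exploration phase. Give each agent an extra coin at time $0$, which does not affect play, and let $R_t$ be the set of agents whose latest coin is heads. Given the order of moves, $R_t$ is *$\beta$-random*: it contains each agent independently with probability $\beta$, independently of the samples. Once everybody has moved, $R_t\subseteq F_t$. Put $t_1=\lceil3n\ln n\rceil$. In any fixed window of $t_1$ steps everybody moves, except with probability $n^{-2}$.

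In Theorems 6 and 10, $n\ge2$ and $d$ are integers with
$$300\ln n\le d\le cn,\qquad\text{and we set}\quad T=\lfloor e^{d/100}\rfloor\ge n^3. \tag{3.1}$$
Here $c>0$ is a small constant, which we decrease as needed. This also forces $n$ to be large.

**Remark 4** *Let $|\mathcal H|\le2^d$. With probability $1-e^{-d}$, ERM on $N$ independent examples has excess error $O(\sqrt{d/N})$. Under noise at most $\eta$ this improves to $O(d/((1-2\eta)N))$ (see Massart and Nédélec, 2006). Taking $N=nm$ gives the costs of full collaboration in our table. In particular, for fixed $\eta<1/2$ the error bound is still inversely proportional to the size of the pool. A model based on such bounds therefore predicts social cost $O(d/m+\Pi)$ for every such $\eta$.*

**Remark 5** *Here is the intuition for the exponent. Suppose two hypotheses disagree on a region of mass $\mu$. Each example in that region changes their likelihood ratio by a factor $(1-\eta)/\eta$. Selection can distort the frequency of a sample by a factor of up to $1/\beta$, which hides $k-1$ examples but not $k$. About $n(m\mu)^k$ agents hold $k$ examples in the region, and the learner needs about $d$ such agents. This suggests an error of $(d/n)^{1/k}/m$ per agent.*

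**Theorem 6 (Bounded Noise)** *Fix $\beta\in(0,1)$ and $\eta\in(0,1/2)$, and let $k=k(\beta,\eta)$. There are $c,K>0$, depending only on $\beta$ and $\eta$, such that the following holds under (3.1) for all $m\ge k$, with*
$$\Gamma=\frac dm\Big(\frac nd\Big)^{1-1/k}.$$

*(a) Every class with $|\mathcal H|\le2^d$ has a pooled learner with the following guarantee. For every $\mathcal D$ with noise at most $\eta$, all private learners, every $\Pi\ge0$ and every initial state, with probability at least $1-1/n$,*
$$SC_t\le K\Gamma+2\Pi/\beta\qquad\text{for all }7n\ln n\le t\le T.$$

*(b) There is a class with $|\mathcal H|=2^d$ such that, for every pooled learner, some $\mathcal D$ with noise at most $\eta$ and some randomized private ERM have the following property. For all sufficiently small $\Pi\ge0$, starting from the empty pool, with probability at least $1-1/n$,*
$$SC_t\ge c\,\Gamma\qquad\text{for all }0\le t\le T.$$

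**Proof of (a)** Our learners for the upper bounds are deterministic and give all collaborators the same hypothesis $A(F)$. Call such a learner *$\varepsilon$-robust* if, for a $\beta$-random set $R$, with probability at least $1-e^{-d}$ we have $\mathrm{exc}(A(F))\le\varepsilon$ simultaneously for all $F\supseteq R$.

**Lemma 7** *Assume (3.1) and let the pooled learner be $\varepsilon$-robust. With probability at least $1-1/n$, every agent pays at most $\varepsilon+2\Pi/(\beta n)$ at all times $7n\ln n\le t\le T$.*

*Proof.* Consider the following event. Everybody moves in $[1,t_1]$ and again in $(t_1,2t_1]$, and for all $1\le t\le T$ the set $R_t$ has size at least $\beta n/2$ and satisfies the conclusion of robustness. This event fails with probability at most $2n^{-2}+T(e^{-\beta n/8}+e^{-d})\le1/n$.

Assume it holds, and let $t\ge7n\ln n\ge2t_1$. Since $R_t\subseteq F_t$, the bound holds for collaborators. If $i\notin F_t$, its last move was a best response at some time $t'>t_1$. Hence $\mathrm{exc}(h_i)\le\mathrm{cost}_i(F_{t'}\cup\{i\})$. That pool contains $R_{t'}$, so the bound holds for $i$ too. □

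We now build a robust learner from pairwise comparisons, in the manner of the tournament estimators of Devroye and Lugosi (2001). Agent $j$ *votes for $g$ over $h$* if $g$ makes at least $k$ fewer mistakes than $h$ on $S_j$. Let $M_F(g,h)$ be the number of votes in $F$ for $g$ over $h$, minus the number for $h$ over $g$. The learner outputs
$$\hat h\in\arg\min_{h\in\mathcal H}\ \max_{g\in\mathcal H}M_F(g,h).$$

Put $\rho=\eta/(1-\eta)$ and fix $h$. Let $Z_j$ be the number of mistakes of $h$ on $S_j$ minus that of $h^*$, and let $\pi_h=\Pr[Z_j\ge k]$. Each example contributes $+1$ or $-1$ to $Z_j$ with probabilities $p_+$ and $p_-\le\rho p_+$, and contributes $0$ otherwise. If $p_+>0$, reversing all signs shows that $\Pr[Z_j=-z]=(p_-/p_+)^z\Pr[Z_j=z]$ for $z\ge1$. If $p_+=0$, then $Z_j=0$. In either case,
$$\Pr[Z_j\le-k]\le\rho^k\pi_h .$$
For every $F\supseteq R$,
$$M_F(h^*,h)\ \ge\ W_h:=|\{j\in R:Z_j\ge k\}|-|\{j\in[n]:Z_j\le-k\}| .$$

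Since $\rho^k<\beta$, we can fix a small $\alpha>0$ with $\kappa:=\beta(1-e^{-\alpha})-\rho^k(e^\alpha-1)>0$. By independence,
$$\mathbb Ee^{-\alpha W_h}\le(1-\kappa\pi_h)^n\le e^{-\kappa n\pi_h}.$$
By Markov's inequality and a union bound, except with probability $2^de^{-2d}\le e^{-d}$,
$$\alpha W_h\ge\kappa n\pi_h-2d\qquad\text{for all }h\in\mathcal H. \tag{3.2}$$

Assume (3.2) and take any $F\supseteq R$. As $M_F$ is antisymmetric, $\max_gM_F(g,h^*)\le2d/\alpha$. The choice of $\hat h$ then gives $W_{\hat h}\le M_F(h^*,\hat h)\le2d/\alpha$. Using (3.2) again, we get $\pi_{\hat h}\le4d/(\kappa n)$.

It remains to compare $\pi_h$ with $\mu_h=\Pr[h(x)\ne h^*(x)]$. A sample contains $k$ disjoint blocks of size at least $m/(2k)$. Each block meets the disagreement region with probability at least $1-e^{-m\mu_h/(2k)}\ge\min\{1,m\mu_h\}/(4k)$. Condition on which examples fall in the region, and suppose there are at least $k$. The first $k$ all contribute $+1$ with probability at least $2^{-k}$. Independently, the rest have a nonnegative sum with probability at least $1/2$. Hence
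$$\pi_h\ge\frac12\Big(\frac{\min\{1,m\mu_h\}}{8k}\Big)^k .$$
So $\min\{1,m\mu_{\hat h}\}\le8k(8d/(\kappa n))^{1/k}$, which is less than $1$ for small $c$. Therefore
$$\mathrm{exc}(\hat h)\le\mu_{\hat h}\le\frac{8k}{m}\Big(\frac{8d}{\kappa n}\Big)^{1/k},$$
and Lemma 7 gives (a). ■

**Proof of (b)** We give a construction with free parameters, which we will reuse for Theorem 10. Best responses depend on true errors, so they could reveal the target to the pooled learner. To prevent this, we make every private classifier either much better or much worse than anything the pool can produce.

*The distributions.* The domain is $\{0,1,\dots,d\}$. The class consists of all classifiers that label $0$ by $+1$, and we identify it with $\{\pm1\}^d$. Take $\mu\in(0,1]$ and $\rho\in(0,1)$, and put $\nu=\rho/(1+\rho)$. For $\theta\in\{\pm1\}^d$, an example from $\mathcal D_\theta$ is $(0,+1)$ with probability $1-\mu$. Otherwise $x$ is uniform in $[d]$, and its label is $\theta_x$, flipped with probability $\nu$. Writing $\mathrm{dist}$ for Hamming distance,
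$$\mathrm{exc}(h)=\Delta\cdot\frac{\mathrm{dist}(h,\theta)}d,\qquad\Delta:=\mu(1-2\nu).$$

*The agents.* Let $a=a(S)$ count the examples of $S$ with $x\ne0$ and label $\theta_x$. Then $a\sim\mathrm{Bin}(m,\mu(1-\nu))$ for every $\theta$. For a parameter $y_0>0$, set
$$Y=y_0\rho^{a},\qquad s=\min\{1,\max\{\beta,Y\}\}.$$
Using its own randomness, an agent with sample $S$ becomes *unlucky* with probability $(s(S)-\beta)/(1-\beta)$, and *lucky* otherwise. Its *default* is $\theta$ if it is lucky and $-\theta$ if it is unlucky. Its private learner will output a hypothesis close to the default.

**Lemma 8** *Assume (3.1), with $c$ small in terms of a constant $p_0>0$. Suppose that for every $\theta$:*

*(i) $\mathbb E[Y]\,\mathbb E[(s-Y)^2/Y]\le\beta d/(16n)$ and $\mathbb E[Y]\,\mathbb E[1/Y]\le e$;*

*(ii) each agent is unlucky with probability at least $p_0$;*

*(iii) each $h_i$ is within distance $d/8$ of its default, except with probability $e^{-d/32}$.*

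*Then for every pooled learner there is a $\theta$ with the following property. For $0\le\Pi\le\Delta/8$ and $F_0=\emptyset$, with probability at least $1-1/n$ we have $SC_t\ge p_0n\Delta/8$ for all $t\le T$.*

*Proof.* **Step 1: a selected sample says little about $\theta$.** Let the observation $O$ equal $S\sim\mathcal D_\theta^m$ with probability $s(S)$, and the symbol $\bot$ otherwise. Call its law $P_\theta$. If $S$ is in the common support of the $\mathcal D_\theta^m$ and has $r$ examples with $x\neq0$, then $\rho(1-\nu)=\nu$ gives
$$Y(S)\,\mathcal D_\theta^m(S)=y_0(1-\mu)^{m-r}(\mu\nu/d)^r .$$
This does not depend on $\theta$. Neither do $\bar y=\mathbb EY$, $\sigma=\mathbb Es\ge\beta$ and $\zeta=\mathbb E[(s-Y)^2/Y]$. We can thus define two distributions that do not depend on $\theta$:
$$Q'(S)=Y(S)\mathcal D_\theta^m(S)/\bar y,\qquad\qquad Q(S)=\sigma Q'(S),\quad Q(\bot)=1-\sigma .$$
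We have $\mathbb E[s^2/Y]=\zeta+2\sigma-\bar y$ and $\bar y(2\sigma-\bar y)\le\sigma^2$. So (i) yields
$$\sum_o\frac{P_\theta(o)^2}{Q(o)}=1-\sigma+\frac{\bar y}\sigma\,\mathbb E\Big[\frac{s^2}Y\Big]\le1+\frac{\bar y\zeta}\sigma\le1+\frac d{16n},\qquad \sum_S\frac{\mathcal D^m_\theta(S)^2}{Q'(S)}=\bar y\,\mathbb E\Big[\frac1Y\Big]\le e. \tag{3.3}$$

**Step 2: an idealized pool learns little.** Let $F_t^\circ$ consist of the agents who have moved by time $t$ and are unlucky or in $R_t$. Put $g_{t,i}=A_i(F_t^\circ\cup\{i\})$. Call this hypothesis *typical* if $d/4<\mathrm{dist}(g_{t,i},\theta)<3d/4$.

Fix $t$ and $i$, and condition on the order of moves and the pooled learner's seed. For $j\ne i$, let $O_j=S_j$ if $j$ is unlucky or in $R_t$, and let $O_j=\bot$ otherwise. Given $S_j$, the first case has probability exactly $s(S_j)$. Hence $(S_i,(O_j)_{j\ne i})$ has law $\mathcal D_\theta^m\times P_\theta^{n-1}$. The hypothesis $g_{t,i}$ is a function of this tuple, and the function does not depend on $\theta$.

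Let $E_\theta$ be the set of tuples for which $g_{t,i}$ is not typical. By Cauchy–Schwarz and (3.3),
$$(\mathcal D_\theta^m\times P_\theta^{n-1})(E_\theta)\le\Big(e^{1+d/16}\,(Q'\times Q^{n-1})(E_\theta)\Big)^{1/2}.$$
By Hoeffding's inequality, any fixed tuple lies in $E_\theta$ for at most a $2e^{-d/8}$ fraction of all $\theta$. Average over uniform $\theta$ and use the concavity of the square root. We find that $g_{t,i}$ fails to be typical with probability at most $3e^{-d/32}$.

Let $\mathcal E$ be the event that all $g_{t,i}$ with $0\le t\le T$ are typical, all $h_i$ are within $d/8$ of their defaults, and at least $p_0n/2$ agents are unlucky. Averaged over $\theta$, it fails with probability at most
$$3n(T+1)e^{-d/32}+ne^{-d/32}+e^{-p_0n/8}\le1/n,$$
by (3.1). Fix a $\theta$ for which this bound holds.

**Step 3: the idealized pool is the real one.** On $\mathcal E$ we show by induction that $F_t=F_t^\circ$. Both are empty at time $0$. Suppose $F_{t-1}=F_{t-1}^\circ$, and let $i$ move at step $t$. On heads it joins both sets. On tails, collaborating would give it the hypothesis $g_{t-1,i}$, at a total cost strictly between $\Delta/4$ and $3\Delta/4+\Pi\le7\Delta/8$. Training alone costs at most $\Delta/8$ if it is lucky, and at least $7\Delta/8$ if it is unlucky. So it collaborates exactly when it is unlucky, which completes the induction.

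On $\mathcal E$, every unlucky agent therefore pays at least $\Delta/4$ at all times, inside or outside the pool. There are at least $p_0n/2$ of them. □

To prove (b), take
$$\rho=\frac\eta{1-\eta},\qquad y_0=1,\qquad\lambda=\rho\Big(\frac{\beta d}{32n}\Big)^{1/k},\qquad\mu=\frac\lambda m .$$
Then $\nu=\eta$, and $\lambda\le1/2$ for small $c$. Also $Y\le1$ and $\Pr[a=j]\le\lambda^j/j!$.

By the minimality of $k$ we have $\rho^{k-1}\ge\beta$, so $s=Y$ whenever $a<k$. Therefore
$$\mathbb E\Big[\frac{(s-Y)^2}Y\Big]\le\sum_{j\ge k}\frac{(\lambda/\rho)^j}{j!}\le2(\lambda/\rho)^k=\frac{\beta d}{16n},\qquad\mathbb E[1/Y]\le e^{\lambda/\rho}\le e .$$
This is (i). An agent with $a=0$ is always unlucky, so (ii) holds with $p_0=1/2$.

The private learner outputs the majority label at each $x\in[d]$. It resolves ties, including at unseen points, according to its default. This is an ERM. It differs from the default on at most $r$ points, where $r\sim\mathrm{Bin}(m,\mu)$ counts the examples with $x\ne0$. Since $\Pr[r\ge d/8]\le\lambda^{d/8}\le2^{-d/8}$, (iii) holds.

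Lemma 8 now gives $SC_t\ge(1-2\eta)\lambda n/(16m)\ge c\,\Gamma$. ■

**Remark 9** *Part (b) holds for every $\Pi\ge0$ if we may choose the initial state as a function of the agents' samples and randomness. Define $F_t^\circ$ as the unlucky agents together with $R_t$, and start from $F_0^\circ$. On $\mathcal E$ these pools have size at least $p_0n/2$, so Step 3 works for $\Pi\le p_0n\Delta/16$. For larger $\Pi$, every state costs at least $p_0n\Delta/16$ on $\mathcal E$: a nonempty pool costs at least $\Pi$, and an empty one leaves the unlucky agents on their own.*

*The condition $m\ge k$ is needed in (a). If $m<k$, then $s=Y$ always, and taking $\lambda=\rho/2$ gives social cost $\Omega(n)$.*

We next drop the assumption on the noise.

**Theorem 10 (Unrestricted Noise)** *Fix $\beta\in(0,1)$. There are $c,K>0$, depending only on $\beta$, such that under (3.1) and for all $m\ge1$, both parts of Theorem 6 hold with no restriction on $\mathcal D$ and with*
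$$\Gamma=\frac n{\sqrt{m\min\{m,\ln(n/d)\}}}.$$
*In part (b), the private learner is now an approximate ERM: its training error is always within $3\sqrt{d/m}$ of the minimum.*

This slack has the same order as the agnostic Occam bound for a private sample.

**Proof of (a)** Let $u=\sqrt{nd}$. Let $U_F(h,j)$ count the agents in $F$ on whose samples $h$ makes at most $j$ mistakes. The learner finds the least $j\in\{0,\dots,m\}$ with $\max_hU_F(h,j)\ge2u$, and outputs a maximizer $\hat h$ for that $j$. If there is no such $j$, it outputs a fixed hypothesis.

Apply Lemma 2(2) twice for each $h$: once to the agents' mistake counts, and once with the counts of agents outside $R$ replaced by $m+1$. Except with probability $4\cdot2^de^{-2d}\le e^{-d}$, for all $h$, all $j$ and all $F\supseteq R$,
$$\beta nG_{\mathrm{err}(h)}(j)-u\ \le\ U_F(h,j)\ \le\ nG_{\mathrm{err}(h)}(j)+u .$$
Assume this holds, and set $\ell=\ln(\beta n/(3u))$. For small $c$ we have $\ell\ge\max\{3,\frac14\ln(n/d)\}$. In particular $U_F(h,m)\ge\beta n-u\ge2u$, so the learner's $j$ exists.

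Let $q=\min_{h\in\mathcal H}\mathrm{err}(h)$ and $p=\mathrm{err}(\hat h)$. The choice of $\hat h$ gives $nG_p(j)+u\ge\max\{2u,\ \beta nG_q(j)-u\}$. The minimality of $j$ gives $\beta nG_q(j-1)<3u$, where $G_q(-1)=0$. Consequently,
$$G_p(j)>0,\qquad G_p(j)\ge\tfrac\beta3\,G_q(j),\qquad G_q(j-1)<e^{-\ell}<\tfrac12 . \tag{3.4}$$

If $j=m$, the last inequality implies $q^m>1/2$, so $p-q\le1-q<1/m$.

Suppose $j<m$, so that $p<1$. By Lemma 2(4), $f(x)=-\ln G_x(j)$ is convex and increasing on $[0,1)$. By (3.4),
$$(p-q)f'(q)\le\ln(3/\beta),\qquad\text{where}\quad f'(q)=\frac{m-j}{1-q}\Big(1-\frac{G_q(j-1)}{G_q(j)}\Big).$$
We bound $f'(q)$ from below in two cases.

- Suppose $G_q(j-1)\le G_q(j)/2$. We have $mq>j-1$: this is trivial for $j=0$, and otherwise follows from (3.4) and Lemma 2(3). So $m(1-q)<m-j+1\le2(m-j)$, and $f'(q)\ge m/4$.
- Otherwise $f(q)\ge\ell-\ln2\ge\max\{\ell/2,\,2\ln2\}$. Lemma 2(3) gives $f(j/m)\le\ln2$, so $q>j/m$. Hoeffding's inequality gives $f(q)\ge2m(q-j/m)^2$. By convexity,
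$$f'(q)\ge\frac{f(q)-\ln2}{q-j/m}\ge\sqrt{mf(q)/2}\ge\tfrac12\sqrt{m\ell}.$$

In all cases $\mathrm{exc}(\hat h)\le4\ln(3/\beta)/\sqrt{m\min\{m,\ell\}}$, and Lemma 7 applies. ■

**Proof of (b)** We use Lemma 8 with $\mu=1$ and $\rho=e^{-\tau}$, where
$$B=\min\Big\{1,\tfrac12\ln\tfrac1\beta\Big\},\qquad L=\ln\frac{48n}{\beta d},\qquad\tau=\frac B{\sqrt{m\min\{m,L\}}}.$$
Then $\tau^2m\le1$, and $\Delta=\tanh(\tau/2)$ lies between $\tau/3$ and $1/\sqrt m$.

If $m\le L$, take $y_0=1$. Then $Y\in[e^{-B},1]\subseteq[\sqrt\beta,1]$. So $s=Y$, and (i) holds.

If $m>L$, choose $y_0$ so that $Y=\sqrt\beta\,e^{-\tau W}$, where $W=a-\mathbb Ea$. Then $s=Y$ unless $\tau|W|>B$, an event of probability at most $2e^{-2L}$. We always have $(s-Y)^2/Y\le\max\{Y,\beta^2/Y\}\le e^{\tau|W|}$. Lemma 2(1) gives $\mathbb EY\le e^{1/8}$ and $\mathbb Ee^{2\tau|W|}\le2e^{1/2}$. By Cauchy–Schwarz,
$$\mathbb E[Y]\,\mathbb E\Big[\frac{(s-Y)^2}Y\Big]\le e^{1/8}\big(2e^{1/2}\cdot2e^{-2L}\big)^{1/2}\le3e^{-L}=\frac{\beta d}{16n}.$$
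Also $\mathbb E[Y]\,\mathbb E[1/Y]\le e^{1/4}$, so (i) holds. Moreover, $\Pr[\tau W>B/2]\le e^{-L/2}\le1/2$.

In both cases, then, $s\ge\beta^{3/4}$ with probability at least $1/2$. So (ii) holds with $p_0=(\beta^{3/4}-\beta)/(2(1-\beta))$.

The private learner outputs its default if the default's training error is within $3\sqrt{d/m}$ of the minimum. Otherwise it outputs a minimizer. Except with probability $2\cdot2^de^{-2d}$, all training errors are within $\sqrt{d/m}$ of the true errors. The default is then accepted, because $\Delta\le\sqrt{d/m}$. This gives (iii), and Lemma 8 yields $SC_t\ge p_0n\tau/24\ge c\,\Gamma$. ■

So far the agents knew the pool's true error, and their defaults depended on $\theta$. Neither feature is needed for the exponents $1-1/k$. Say that agents respond to a *posted price* $c^*>0$ if agent $i$ chooses its best response by comparing $\mathrm{exc}(h_i)$ with $c^*/|F\cup\{i\}|$. This is the Opt In Opt Out game of Noarov and Rao with private costs $c_i=\mathrm{exc}(h_i)$. We continue to measure the actual social cost $SC_t$.

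**Theorem 11 (Two Hypotheses)** *Fix $\beta$ and $\eta$ with $k=k(\beta,\eta)\ge2$. There is $c>0$ such that, for all large $n$ and all $m\ge1$, there are a class $\{h_+,h_-\}$, distributions $\mathcal D_+,\mathcal D_-$ with noise at most $\eta$, and a single private learner with the following properties.*

*The private learner minimizes training error whenever the two mistake counts differ by at least $k-1$. Let $\theta$ be a uniformly random sign, let the data come from $\mathcal D_\theta$, and let agents respond to a posted price $0<c^*\le c\,n^{1-1/k}/m$. Then for every pooled learner, even one with outputs outside the class, every initial state and every $t\ge7n\ln n$,*
$$\Pr\big[SC_t\ge c\,n^{1-1/k}/m\big]\ge1/3 .$$

For fixed $m$, $\Pi$ and confidence level, the Occam price of Noarov and Rao is in this range once $n$ is large. For $k=2$, the private learner is ERM with a fair coin for ties.

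**Proof** Use the distributions from the proof of Theorem 6(b), with $d=1$, $\rho=\beta^{1/(k-1)}$, $\lambda=\frac12n^{-1/k}$ and $\mu=\lambda/m$. By the minimality of $k$ we have $\rho\le\eta/(1-\eta)$, so the noise is at most $\eta$. The wrong hypothesis has excess error $\Delta=\frac{1-\rho}{1+\rho}\cdot\frac\lambda m$.

Let $Z$ be the sum of a sample's labels at $x=1$. Then $\mathcal D_-^m(S)=\rho^Z\mathcal D_+^m(S)$. Let $\varphi(z)$ be $(1+\beta)\rho^z/(1+\rho^z)$, clipped to $[\beta,1]$. Three properties follow directly:

- $\varphi(z)+\varphi(-z)=1+\beta$ for all $z$;
- $\varphi(z)=\beta$ for $z\ge k-1$;
- $\varphi(z)=\rho^z\varphi(-z)$ for $|z|\le k-1$.

The private learner outputs $h_-$ with probability $(\varphi(Z)-\beta)/(1-\beta)$, and $h_+$ otherwise. By the first two properties, it minimizes training error when $|Z|\ge k-1$. Under $\mathcal D_\theta$, given the sample, it is wrong with probability $(\varphi(\theta Z)-\beta)/(1-\beta)$. Since $\Pr[Z=0]\ge1/2$, each agent is wrong with probability at least $1/4$. So with probability $1-o(1)$, at least $n/8$ agents are wrong.

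Take $c$ small enough that $c^*<\beta n\Delta/2$. An agent who is right never collaborates as a best response. An agent who is wrong does so whenever the pool has at least $\beta n/2$ members. With probability $1-o(1)$, everybody moves in both $(t-2t_1,t-t_1]$ and $(t-t_1,t]$, and $|R_{t'}|\ge\beta n/2$ for all $t'\in[t-t_1,t]$. In that case $F_t$ equals the set $F^\circ$ of agents who are wrong or in $R_t$.

Given $\theta$ and the samples, agents belong to $F^\circ$ independently, each with probability $\varphi(\theta Z)$ for its own $Z$. By the third property,
$$\varphi(Z)\,\mathcal D_+^m(S)=\varphi(-Z)\,\mathcal D_-^m(S)\qquad\text{whenever }|Z|\le k-1 .$$
By symmetry, an agent is absent with the same probability under both signs. Also $\Pr[|Z|\ge k]\le\lambda^k\le1/(4n)$. Hence the two laws of $(F^\circ,(S_j)_{j\in F^\circ})$ are within total variation distance $1/4$. Any guess of $\theta$ from these data is wrong with probability at least $3/8$.

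Apply this to the guess given by the majority of the labels that the classifiers $A_i(F^\circ)$, $i\in F^\circ$, assign to $x=1$. When it is wrong, at least half of $F^\circ$ have excess error at least $\Delta$. So $SC_t\ge n\Delta/16$ with probability at least $3/8-o(1)$. ■

**Remark 12** *With posted prices, the actual cost after exploration can be linear in $n$ even without noise. Take $d=1$, no noise, $\mu=1/(2m)$, ERM with a fair coin for ties, and $0<c^*<\beta n/(16m)$. As above, after at least $7n\ln n$ exploration steps, with probability $1-o(1)$ at least $n/8$ agents are wrong and all of them collaborate. If everybody now commits to best responding, these agents stay, and with probability $1-o(1)$ all others leave within $t_1$ steps. The wrong agents have no examples at $x=1$, and their identities are independent of $\theta$. So the social cost is at least $n/(32m)$ with probability at least $1/2-o(1)$. Thus the logarithmic bound in Theorem 7 of Noarov and Rao does not carry over to actual errors in this game.*

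## 4. Discussion and Interpretation, Conclusions

We have determined, up to constant factors, what advice can guarantee during exploration when agents respond to the classifiers they actually obtain. Advice always fills the pool: after $O(n\log n)$ steps, a constant fraction of the agents collaborate with high probability. Yet that pool is guaranteed to be as useful as a random one only if $\beta>\eta/(1-\eta)$. In the cost-sharing model, gentler advice changes only a constant factor. Here it can change the exponent of $n$. No congestion game in which the pool's quality depends only on its size can express this effect.

The lower bounds depend on what the authority observes. If it could see the agents' coins, it could train on $R_t$ alone and recover the rates of Remark 4. Our proofs also do not cover an authority that keeps withdrawn data or records past attendance. They describe the cost of training only on the data currently shared.

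Some questions remain. Theorem 6(b) requires outputs in $\mathcal H$ and a class of at least polynomial size. Theorem 11 removes both conditions, but only under posted prices. When agents know the pool's true error, an authority might do better by probing their responses with a small class, or with deliberately poor classifiers outside the class. Our upper-bound constant also deteriorates as $\eta$ approaches a threshold from below, and we have not described these transition windows. Finally, both of our learners enumerate $\mathcal H$, and it would be useful to attain the same rates efficiently for structured classes.

## References

George A. Akerlof. The market for "lemons": Quality uncertainty and the market mechanism. *Quarterly Journal of Economics*, 84(3):488–500, 1970.

P. M. Aronow and Donald K. K. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 100(1):235–240, 2013.

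Mark Bagnoli and Ted Bergstrom. Log-concave probability and its applications. *Economic Theory*, 26(2):445–469, 2005.

Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *SIAM Journal on Computing*, 42(1):230–264, 2013.

Aymeric Capitaine, Etienne Boursier, Antoine Scheid, Eric Moulines, Michael I. Jordan, El-Mahdi El-Mhamdi, and Alain Durmus. Unravelling in collaborative learning. arXiv:2407.14332, 2024.

Luc Devroye and Gábor Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Ayush Jain and Alon Orlitsky. A general method for robust learning from batches. arXiv:2002.11099, 2020.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1):13–18, 1980.

Tianyi Ma, Kabir A. Verchand, Thomas B. Berrett, Tengyao Wang, and Richard J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

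Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

Pascal Massart and Élodie Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

Georgy Noarov and Rohan Rao. Guiding selfish learners toward social optimum. Project report, Princeton University, n.d.

Mingda Qiao and Gregory Valiant. Learning discrete distributions from untrusted batches. In *Innovations in Theoretical Computer Science*, 2018.

Ievgen Redko and Charlotte Laclau. On fair cost sharing games in machine learning. In *AAAI Conference on Artificial Intelligence*, 2019.

Kabir Aladin Verchand, Ankit Pensia, Saminul Haque, and Rohith Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.
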